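\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ext}{\mathrm{ext}}

\begin{document}

\title{Internal Regret with Partial Monitoring\\ Optimal Constants in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In every finite game with partial monitoring, internal regret can be bounded by $O(n^{-1/3})$. The known strategies rest on a decomposition of the space of flags, whose size may be exponential and enters both their running time and their constants. We give a strategy that runs, at each stage, in time polynomial in the size of the game and in $\log n$. With probability $1-\delta$, its internal and external regrets are at most $69\,(M^2\ln(8/\delta)/n)^{1/3}$, where $M$ is a Lipschitz constant of the best payoff that can be guaranteed given the flag. No other parameter of the game appears. This answers two questions of Perchet.

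We also prove matching lower bounds. With $L$ best responses and $n$ large, the minimax $\ell_p$ norm of the vector of internal regrets is $(M^2L^{(2/p-1)^+}/n)^{1/3}$, up to universal constants. The dependence on $L$ can therefore be removed exactly when $p\geq 2$.

\bigskip

\textsl{Key Words:} Repeated games, On-line learning, Internal regret, Partial monitoring, Calibration, Lower bounds
\end{abstract}

A forecaster who receives random signals instead of observing Nature's moves can learn at most the \textsl{flag}, that is, the law of the signal attached to each of his actions. Rustichini \cite{Rus} proposed to compare his payoff with the best one he could have guaranteed knowing the average flag, and proved that this external regret can be made to vanish. Lugosi, Mannor \& Stoltz \cite{LMS} obtained the rate $n^{-1/5}$. Lehrer \& Solan \cite{LS} adapted the internal regret of Foster \& Vohra \cite{FV} to this setting: the comparison is made separately on the stages where each mixed action was used.

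Perchet \cite[Theorem 2.10]{Per} reached the rate $n^{-1/3}$ for both regrets, and this exponent cannot be improved in general. His strategy calibrates with respect to a Laguerre diagram that refines the best-response areas. The number of cells may be exponential in the size of the game, and a linear system of that size is solved at each stage. The leading constant contains the square root of the number of cells, a condition number of the diagram and a Lipschitz constant of the worst compatible payoff. He asked whether the number of cells can be removed from the bounds \cite[Section 1.2.2]{Per}, and whether some algorithm is polynomial in the least number of best-response areas covering the flags \cite[Section 2.3.2]{Per}.

\medskip

Later algorithms for general games also rely on such decompositions. Mannor, Perchet \& Stoltz \cite{MPS} bounded the swap regret by $O(n^{-1/5})$ through approachability, and Kwon \& Perchet \cite{KP} gave approachability algorithms with rate $n^{-1/3}$. In both cases the cost of a stage is constant in $n$, but is not shown to be polynomial in the size of the game. Lattimore \cite{Lat} characterized the exponent of external regret game by game, with an algorithm that has one coordinate for each linear piece of the benchmark. Foster \& Rakhlin \cite{FR} obtained internal regret $O(n^{-1/2})$ in the special case of locally observable games.

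\medskip

Our main result, Theorem \ref{main}, answers both questions. It applies to any prescribed family of best responses, in particular to a smallest one. Its bound on internal regret involves neither the size of this family nor a condition number of a diagram, and the Lipschitz constant enters with the power $2/3$. With a canonical family, the running time is polynomial in the size of the game, even when exponentially many best-response areas are needed. Theorem \ref{lower} shows that the dependence on $n$, on the Lipschitz constant and on the confidence level is optimal. It also shows that the \textsl{sum} of the internal regrets must carry a factor $L^{1/3}$, where $L$ is the number of best responses, in games with only $O(\log L)$ actions and outcomes.

\medskip

The algorithm borrows from the literature on calibration with linear payoffs. Asking forecasts to be unbiased only conditionally on the decision they induce is an idea of Zhao et al.\ \cite{Zhao} and Noarov et al.\ \cite{NRRX}. Controlling all the errors by one Euclidean norm goes back to Blackwell \cite{Bla} and Vovk \cite{Vov}. The resulting one-stage problem is that of Foster \& Hart \cite{FH}. Zhang et al.\ \cite{EVI} solved it in polynomial time, following Papadimitriou \& Roughgarden \cite{PR}. Farina \& Perdomo \cite{FP1,FP2} combined these tools to obtain efficient multicalibration, also with censored outcomes, and regret bounds for linear losses. In our setting payoffs cannot be estimated at all, and their worst-case evaluation is not linear in the flag. We show that it is enough to calibrate, along with the flag, the value of a supporting hyperplane of this evaluation at the forecast.

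\bigskip

Section 1 presents the model and this form of calibration. Section 2 contains the algorithms and the lower bounds, and Section 3 discusses their scope. Two technical lemmas are proved in the Appendix.

\section{Calibration without diagrams}

\subsection{Model and definitions}

The sets $\I$ of actions, $\J$ of outcomes and $\Sg$ of signals are finite, with cardinalities $I$, $J$ and $S$. The payoff $\rho:\I\times\J\to[-1,1]$ and the signal map $s:\I\times\J\to\Delta(\Sg)$ are known, and are extended multilinearly. At stage $n$, the forecaster selects, possibly at random, a \textsl{type} $x_n\in\Delta(\I)$ and draws $i_n$ according to $x_n$. Simultaneously Nature selects $j_n$; she may know everything that happened at earlier stages. The forecaster then observes only a signal $s_n$ of law $s(i_n,j_n)$. Norms without a subscript are Euclidean.

The flag of $y\in\Delta(\J)$ is $(s(i,y))_{i\in\I}$. We fix a \textsl{revealing} mixed action $u$, meaning that the joint law of the action and the signal under $u$,
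\[\ff(y)=\big(u(i)\,s(i,y)\big)_{i\in\I}\in\Delta(\I\times\Sg),\]
determines the flag. The uniform law is always revealing. We identify the flag with $\ff(y)$ and write $\F=\ff(\Delta(\J))$ and $f_n=\ff(j_n)$. For $f\in\F$, let
\[W(x,f)=\min_{y:\,\ff(y)=f}\rho(x,y),\qquad V(f)=\max_{x\in\Delta(\I)}W(x,f)=\min_{y:\,\ff(y)=f}\ \max_{i\in\I}\rho(i,y).\]
The epigraph of $V$ is a polyhedron, so $V$ is convex and Lipschitz on $\F$. Throughout, $M\geq1$ is a Lipschitz constant of $V$.

The regret on a finite set $N$ of stages is
\[\Reg(N)=|N|\,V\Big(\frac1{|N|}\sum_{m\in N}f_m\Big)-\sum_{m\in N}\rho(i_m,j_m),\qquad \Reg(\emptyset)=0.\]
It is at most $2|N|$. By convexity of $V$, it is subadditive over disjoint sets.

\begin{definition}[Rustichini \cite{Rus}, Lehrer \& Solan \cite{LS}]
Let $N_n(x)=\{m\leq n;\ x_m=x\}$. The internal regret of type $x$ and the external regret are
\[R_n(x)=\frac1n\Reg(N_n(x))^+,\qquad R_n^{\ext}=\frac1n\Reg(\{1,\ldots,n\})^+.\]
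\end{definition}

We view $R_n$ as a vector indexed by the types. The quantity bounded in \cite{Per} is $\|R_n\|_\infty$, while $\|R_n\|_1$ is the swap regret. All these regrets are at most $2$.

A mixed action $x$ is a best response to $f$ if $W(x,f)=V(f)$. A finite set $X\subset\Delta(\I)$ is \textsl{sufficient} if it contains a best response to every flag. Such sets exist (see \cite{Per}, or Section \ref{complexity}). We fix one and write
\[L=|X|,\qquad L_p=L^{(2/p-1)^+}\quad\text{for }p\in[1,\infty].\]
Thus $L_1=L$, and $L_p=1$ for $p\geq2$.

\begin{remark}
A forecaster could shrink $\|R_n\|_\infty$ artificially by spreading one mixed action over many labels or many nearby types. This is excluded here: a type is the mixed action itself, and our strategies use only the prescribed types in $X\cup\{u\}$.
\end{remark}

\subsection{Calibration and supporting hyperplanes}

A \textsl{forecast} is a point $y\in\Delta(\J)$ whose coordinates are all positive. To each forecast we attach a best response $x(y)\in X$ to $\ff(y)$, and a vector $\theta(y)$ given by the next lemma.

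\begin{lemma}\label{tangent}
Let $y$ be a forecast and $g=\ff(y)$. There is $\theta(y)\in\R^{IS}$ with $\|\theta(y)\|\leq M$ such that
\begin{equation}\label{eqtangent}
\rho(x(y),j)\geq V(g)+\langle\theta(y),\ff(j)-g\rangle\qquad\text{for all }j\in\J.
\end{equation}
\end{lemma}
\textbf{Proof.} Write $x=x(y)$. Since $g$ and the $\ff(j)$ are probability vectors, $W(x,g)$ is the minimum of $\sum_jy'_j\rho(x,j)$ subject to $y'\geq0$ and $\sum_jy'_j\ff(j)=g$. By duality there is $\psi$ such that
\[\langle\psi,\ff(j)\rangle\leq\rho(x,j)\ \text{ for all }j,\qquad\langle\psi,g\rangle=W(x,g)=V(g).\]
The orthogonal projection $\theta$ of $\psi$ onto the span of $\F-\F$ satisfies (\ref{eqtangent}). It follows that $V(f)\geq W(x,f)\geq V(g)+\langle\theta,f-g\rangle$ on $\F$. As $y$ is positive, $g$ lies in the relative interior of $\F$, and we may take $f=g+\varepsilon\theta$ for a small $\varepsilon>0$. This gives $\varepsilon\|\theta\|^2\leq M\varepsilon\|\theta\|$. $\hfill\Box$

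\bigskip

Let $\mu(y)$ be the least element of $\{1,2,4,\ldots\}$ that is at least $\|\theta(y)\|$, so $\mu(y)\leq2M$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_4,\ldots$ be orthonormal vectors. The \textsl{error} of the forecast $y$ at $f\in\Delta(\I\times\Sg)$ is
\[D(y,f)=\Big(f-\ff(y),\ \frac{\langle\theta(y),f-\ff(y)\rangle}{\mu(y)}\,\mathbf e_{\mu(y)}\Big).\]
The second component accounts for the non-linearity of $W(x,\cdot)$. It is split into dyadic scales so that it can be computed without knowing $M$.

\begin{lemma}\label{errors}
For any finite set $N$ of stages and any forecasts $(y_m)_{m\in N}$,
\[\Reg(N)\leq3M\Big\|\sum_{m\in N}D(y_m,f_m)\Big\|+\sum_{m\in N}\big(\rho(x(y_m),j_m)-\rho(i_m,j_m)\big).\]
\end{lemma}
\textbf{Proof.} Assume $N\neq\emptyset$. Let $g_m=\ff(y_m)$ and write $\sum_{N}D(y_m,f_m)=(d_0,\sum_\mu d_\mu\mathbf e_\mu)$. As $V$ is Lipschitz and convex,
\[|N|\,V\Big(\frac1{|N|}\sum_Nf_m\Big)\leq|N|\,V\Big(\frac1{|N|}\sum_Ng_m\Big)+M\|d_0\|\leq\sum_NV(g_m)+M\|d_0\|.\]
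By (\ref{eqtangent}), $\sum_NV(g_m)\leq\sum_N\rho(x(y_m),j_m)-\sum_\mu\mu d_\mu$. The squares of the dyadic $\mu\leq2M$ sum to at most $16M^2/3$. We conclude by the Cauchy--Schwarz inequality, since $1+16/3\leq9$. $\hfill\Box$

\subsection{Choice of the forecasts}

Consider vectors made of one block for each $x\in X$ and one more block, denoted by $*$, which serves for external regret. Let $U(y,f)$ be the vector equal to $D(y,f)$ in the blocks $x(y)$ and $*$, and to zero elsewhere. It is affine in $f$, and
\begin{equation}\label{normU}
\|U(y,f)\|^2\leq4\|f-\ff(y)\|^2\leq8,\qquad\|U(y,f)-U(y,f')\|^2\leq4\|f-f'\|^2\leq8.
\end{equation}

\begin{lemma}\label{onestage}
For every such block vector $Z$, there is a finitely supported law $\nu$ on forecasts such that
\begin{equation}\label{blackwell}
\E_{y\sim\nu}\,\langle Z,U(y,f)\rangle\leq1\qquad\text{for all }f\in\F.
\end{equation}
\end{lemma}
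\textbf{Proof.} Take finitely many forecasts whose flags form an $\varepsilon$-net of $\F$, with $2\varepsilon\|Z\|\leq1$. By (\ref{normU}), for each $f\in\F$ one of them satisfies $\langle Z,U(y,f)\rangle\leq1$. The left side of (\ref{blackwell}) is affine in $\nu$ and in $f$, so the minimax theorem applies. $\hfill\Box$

\bigskip

Section \ref{complexity} finds $\nu$ without a net. Condition (\ref{blackwell}) will be used through the following inequality, proved in Appendix \ref{appconc} by the method of Pinelis \cite{Pin}. It does not depend on the dimension.

\begin{lemma}\label{conc}
Let $Z_m=\xi_1+\cdots+\xi_m$ be an adapted process in a Euclidean space, let $\E_m$ be the expectation given the past of stage $m$, and let $q\geq1$. Assume that, for $m\leq n$,
\[\|\xi_m\|\leq3q,\qquad\E_m\|\xi_m\|^2\leq8q,\qquad\E_m\langle Z_{m-1},\xi_m\rangle\leq1.\]
Then $\PP\big(\|Z_n\|>6\sqrt{nq\ell}\,\big)\leq2e^{-\ell}$ whenever $0<\ell\leq n/q$.
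\end{lemma}

\section{Optimal algorithms}

\subsection{Outcome dependent signals}

We begin with the simpler case where $s(i,\cdot)$ does not depend on $i$. Any pure action is then revealing, and $f_n$ is just the law of $s_n$. Let $e_n$ be the Dirac mass at $s_n$. Starting from $Z_0=0$, the forecaster draws $y_n$ from a law satisfying (\ref{blackwell}) for $Z_{n-1}$, uses the type $x(y_n)$, and sets $Z_n=Z_{n-1}+U(y_n,e_n)$.

\begin{theorem}\label{outcome}
For every strategy of Nature, every $n$ and every $\delta\in(0,1)$, this strategy ensures, with probability at least $1-\delta$ and for all $p\in[1,\infty]$,
\[\max\big\{\|R_n\|_p,R_n^{\ext}\big\}\leq42\,M\sqrt{\frac{L_p\ln(8/\delta)}n}.\]
\end{theorem}
\textbf{Proof.} Put $\ell=\ln(8/\delta)$; the claim is trivial if $\ell>n$. Let $Y_n=\sum_{m\leq n}U(y_m,f_m)$. Let $Q_n\in\R^{X\cup\{*\}}$ be the martingale whose $m$-th increment equals $\rho(x(y_m),j_m)-\rho(i_m,j_m)$ in the coordinates $x(y_m)$ and $*$, and zero elsewhere. By Lemma \ref{errors},
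\[nR_n(x)\leq3M\|Y_n[x]\|+|Q_n[x]|,\qquad nR_n^{\ext}\leq3M\|Y_n[*]\|+|Q_n[*]|.\]
Since $\|\cdot\|_p\leq\sqrt{L_p}\,\|\cdot\|$ on $\R^X$, we get
\begin{equation}\label{assemble}
n\max\big\{\|R_n\|_p,R_n^{\ext}\big\}\leq\sqrt{L_p}\,\big(3M\|Y_n\|+\|Q_n\|\big).
\end{equation}
Given the past, $y_m$ and $j_m$ are independent. Given these two as well, $e_m$ has mean $f_m$. Hence $Z-Y$ is a martingale and, by (\ref{blackwell}), $\E_m\langle Z_{m-1},Z_m-Z_{m-1}\rangle\leq1$. By (\ref{normU}), Lemma \ref{conc} applies with $q=1$ to $Z$, $Z-Y$ and $Q$. With probability at least $1-6e^{-\ell}$, we thus have $\|Y_n\|\leq12\sqrt{n\ell}$ and $\|Q_n\|\leq6\sqrt{n\ell}$. $\hfill\Box$

\subsection{Action-outcome dependent signals}

In a general game the flag is estimated by importance weighting, as in \cite{CLS,LMS,Per}. Given a parameter $a\geq1$, let $q_n=\lceil(n/a)^{1/3}\rceil$. The strategy $\sigma_a$ starts from $Z_0=0$ and proceeds as follows at stage $n$.
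\begin{itemize}
\item[i)] Draw a forecast $y_n$ from a law satisfying (\ref{blackwell}) for $Z_{n-1}$. Independently, draw $\beta_n\in\{0,1\}$ with mean $1/q_n$.
\item[ii)] If $\beta_n=0$, use the type $x(y_n)$ and set $Z_n=Z_{n-1}$.
\item[iii)] If $\beta_n=1$, use the type $u$, let $e_n$ be the Dirac mass at $(i_n,s_n)$, and set $Z_n=Z_{n-1}+(q_n-1)\,U(y_n,e_n)$.
\end{itemize}

\begin{theorem}\label{main}
Consider any finite game, any sufficient set $X$ and any revealing $u$.
\begin{itemize}
\item[a)] For every strategy of Nature, every $n$ and every $\delta\in(0,1)$, the strategy $\sigma_a$ ensures, with probability at least $1-\delta$ and for all $p\in[1,\infty]$,
\begin{equation}\label{eqmain}
\max\big\{\|R_n\|_p,R_n^{\ext}\big\}\leq\frac{6\,a^{1/3}+63\,a^{-1/6}M\sqrt{L_p\ln(8/\delta)}}{n^{1/3}}.
\end{equation}
In particular, the choice $a=M^2\ln(8/\delta)$ gives
\[\max\big\{\|R_n\|_\infty,\|R_n\|_2,R_n^{\ext}\big\}\leq69\left(\frac{M^2\ln(8/\delta)}n\right)^{1/3}.\]
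\item[b)] Assume that $\rho,s,u$ and $a$ are rational. There is a sufficient set $X^*$ for which stage $n$ of $\sigma_a$ can be run, without preprocessing, in time polynomial in $\log n$ and in the binary length of these data. If a rational sufficient set $X$ is prescribed as a list, the same holds with this list included in the data.
\end{itemize}
\end{theorem}

In part b), a draw from an explicitly given rational law counts as an elementary operation. This part is proved in Section \ref{complexity}.

\medskip

\noindent\textbf{Proof of a).} Put $\ell=\ln(8/\delta)$. The regrets are at most $2$, so we may assume $n\geq a$. Then $q_n\leq2(n/a)^{1/3}$ and, as $44\sqrt2\leq63$, it suffices to prove
\begin{equation}\label{goal}
n\max\big\{\|R_n\|_p,R_n^{\ext}\big\}\leq6a^{1/3}n^{2/3}+44M\sqrt{L_p\,nq_n\ell}.
\end{equation}
This is trivial if $q_n\ell>n$, so assume $q_n\ell\leq n$.

Define $Y_n$ and $Q_n$ as in the previous proof, but summing only over the stages with $\beta_m=0$, and let $B_n=\sum_{m\leq n}\beta_m$. We apply Lemma \ref{errors} to the stages with $\beta_m=0$. By subadditivity, the other stages add at most $2B_n$ to $nR_n(u)$ and to $nR_n^{\ext}$. So (\ref{assemble}) holds with $2B_n$ added to its right side.

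Condition on the past, on $y_m$ and on $j_m$. If $\beta_m=1$, then $e_m$ has mean $f_m$. The increments of $Z$ and $Y$ therefore have the same conditional mean $(1-1/q_m)U(y_m,f_m)$. Hence $Z-Y$ is a martingale, and (\ref{blackwell}) gives $\E_m\langle Z_{m-1},Z_m-Z_{m-1}\rangle\leq1$. By (\ref{normU}), the increments of $Z$ and of $Z-Y$ have norm at most $3q_m$ and conditional second moment at most
\[8\,\frac{(q_m-1)^2}{q_m}+8\Big(1-\frac1{q_m}\Big)\leq8q_m.\]
Lemma \ref{conc} thus applies with $q=q_n$ to $Z$, $Z-Y$ and $Q$. With probability at least $1-6e^{-\ell}$,
\[3M\|Y_n\|+\|Q_n\|\leq42M\sqrt{nq_n\ell}.\]
Finally, $\E e^{B_n}\leq\exp(2\sum_{m\leq n}1/q_m)\leq\exp(3a^{1/3}n^{2/3})$. With probability at least $1-e^{-\ell}$ we get $B_n\leq3a^{1/3}n^{2/3}+\ell$. Since $\ell\leq\sqrt{nq_n\ell}$, inequality (\ref{goal}) follows. $\hfill\Box$

\begin{remark}\label{tuning}
By the Borel--Cantelli lemma, every $\sigma_a$ is internally consistent. The choice $a=1$ needs no knowledge of $M$ or $\delta$, and already bounds $\|R_n\|_\infty$ by $69M\sqrt{\ln(8/\delta)}\,n^{-1/3}$. The choice $a=M^2L_p$ gives, after integration over $\delta$,
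\[\E\|R_n\|_p\leq C\,(M^2L_p/n)^{1/3}\]
for a universal $C$. Rounding $a$ up to an integer costs a factor at most $2^{1/3}$.

For the uniform $u$ one may take $M=\max\{1,IM_W\}$, where $M_W$ is the Lipschitz constant of $W$ used in \cite{Per}. The leading constant there contains the term $M_PM_W\sqrt{I\Lambda}$, where $\Lambda$ is the number of Laguerre cells and $M_P$ is their condition number. Ours is of order at most $1+(IM_W)^{2/3}$. In \cite{Per} an exploring stage is counted with the type that would otherwise have been used. The proof above covers this convention too, since these stages add at most $2B_n$ in total however they are distributed among the types.
\end{remark}

\subsection{Computational complexity}\label{complexity}

The next lemma is a version, restricted to positive points of a simplex, of the result of Zhang et al.\ \cite{EVI} on expected variational inequalities. It is proved in Appendix \ref{appell}.

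\begin{lemma}\label{ellipsoid}
Let $B\geq1$ be an integer. Suppose that an oracle returns, for each rational forecast $y$, a rational vector $\phi(y)\in[-B,B]^J$ with $\langle\phi(y),y\rangle=0$. Then one can find a finitely supported law $\nu$ on rational forecasts with $\E_{y\sim\nu}\phi_j(y)\leq1/2$ for all $j$. The number and the lengths of the queries are polynomial in $J$ and $\log B$. The running time is polynomial in these quantities and in the lengths of the answers.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{main} b).} The polyhedron
\[\mathcal K=\big\{(x,\psi)\in\Delta(\I)\times\mathrm{span}\,\F;\ \langle\psi,\ff(j)\rangle\leq\rho(x,j)\text{ for all }j\big\}\]
contains no line. By the duality used in Lemma \ref{tangent}, the maximum of $\langle\psi,g\rangle$ over $\mathcal K$ is $V(g)$ for every $g\in\F$. It is attained at a vertex $(x,\psi)$, and then $W(x,g)\geq\langle\psi,g\rangle=V(g)$. The first components of the vertices therefore form a sufficient set $X^*$.

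This set is never enumerated. For a rational forecast $y$, an optimal vertex is found in polynomial time by linear programming \cite{GLS}, and it provides $x(y)$ and, after a projection, $\theta(y)$. If $X$ is given as a list, we solve instead the linear program $W(x,\ff(y))$ and its dual for each $x\in X$, and keep the first maximizer. In both cases, the at most $2(IS+1)$ non-zero coordinates of $U(y,f)$ are computed in polynomial time.

We store an approximation $\widetilde Z_n$ of $Z_n$. It is obtained by rounding the non-zero coordinates of the $m$-th increment to dyadic numbers, with a Euclidean error at most $1/(10m^2)$. Then $\|\widetilde Z_n-Z_n\|\leq1/6$, and each coordinate has $O(\log(2nIS))$ bits. The non-zero coordinates, of which there are at most $2n(IS+1)$, are kept in a balanced search tree. Each access takes polynomial time.

At stage $n$, apply Lemma \ref{ellipsoid} to $\phi_j(y)=\langle\widetilde Z_{n-1},U(y,\ff(j))\rangle$ with $B=10nq_n$. Its hypothesis holds because $U(y,\cdot)$ is affine and vanishes at $\ff(y)$. Replacing $\widetilde Z_{n-1}$ by $Z_{n-1}$ changes $\phi_j(y)$ by at most $\sqrt8/6<1/2$. The resulting law therefore satisfies (\ref{blackwell}) at every $\ff(j)$, hence on $\F$. $\hfill\Box$

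\medskip

The same implementation applies to Theorem \ref{outcome}.

\subsection{Lower bounds}

\begin{theorem}\label{lower}
For every integer $k\geq1$ and every $M\geq2$, there is a game with $O(\log2k)$ actions and outcomes and $7$ signals, together with a revealing $u$ for which $V$ is $M$-Lipschitz and a smallest sufficient set $X$ of cardinality $2k$, such that the following holds for all large enough $n$.
\begin{itemize}
\item[a)] For every $p\in[1,2]$ and every strategy with types in $X\cup\{u\}$, Nature can ensure
\[\E\|R_n\|_p\geq\frac1{120}\left(\frac{k^{2/p-1}M^2}n\right)^{1/3}.\]
For $p=1$ this holds against every strategy, whatever its types.
\item[b)] Let $k=1$ and $0<\delta<1/64$, and let $n$ be large also in terms of $\delta$. Against every strategy with types in $X\cup\{u\}$, Nature can ensure that
\[\|R_n\|_\infty>\frac1{16}\left(\frac{M^2\ln(1/\delta)}n\right)^{1/3}\quad\text{with probability greater than }\delta.\]
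\end{itemize}
\end{theorem}

The game chains $k$ label efficient prediction problems \cite{CLS}. As in the lower bounds for swap regret with full monitoring \cite{BM,Ito}, the difficulty is to prevent the forecaster from pooling them under one type, where his errors would cancel. The flag will move along an arc, staying just behind the boundary of each best-response area in turn. Using a type too late then pushes its average flag across the boundary. Using it too early is punished by the threat of stopping, a device also used for calibration by Qiao \& Valiant \cite{QV}. Unobservable outcomes serve to encode the $2k$ best responses with few actions. An exponential lower bound for swap regret of a different form, in extensive-form games, is due to Daskalakis et al.\ \cite{DFG}.

\medskip

\noindent\textbf{Proof.} \textsl{Step 1: the game.} Let $\omega=\pi/(2k)$, $v(c)=(\cos c\omega,\sin c\omega)$ for $c\in\R$, and $P=\mathrm{conv}\{v(1),\ldots,v(k)\}$. A regular $4k$-gon is a linear image of a polytope with $O(\log4k)$ facets (Ben-Tal \& Nemirovski \cite{BN}; Fiorini, Rothvo\ss\ \& Tiwary \cite[Theorem 2]{FRT}). The same is true of $P$, which is its intersection with a half-plane. Through its suitably scaled slack variables, a polytope with $d$ facets is affinely isomorphic to a section of the simplex $\Delta_d\subset\R^d$. Hence there are $d=O(\log2k)$, a matrix $A\in[-1,1]^{d\times d}$ and a $2\times d$ matrix $\Pi$, with columns $\Pi_l$, such that
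\[P=\{\Pi z;\ z\in\Delta_d,\ Az=0\}.\]
For $k=1$ we take $d=1$ and $A=0$.

Let $w(z)$ be the point of $P$ closest to $\Pi z$. By Hoffman's error bound \cite{Hof}, $\|\Pi z-w(z)\|$ is at most a constant times $\|Az\|_1$ on $\Delta_d$. We can thus fix $\kappa\in(0,1]$ so that, for all $t\in[-1,1]^2$, $l\leq d$ and $z\in\Delta_d$,
\begin{equation}\label{penalty}
\kappa|\langle\Pi_l,t\rangle|\leq1,\qquad\kappa\langle\Pi z,t\rangle\leq\kappa\langle w(z),t\rangle+\|Az\|_1/d.
\end{equation}

The actions are $o$ and the pairs $(l,\varepsilon)\in\{1,\ldots,d\}\times\{\pm1\}$. The outcomes are the $j=(t,h,r,\eta)$ with $t\in\{\pm1\}^2$, $h,\eta\in\{\pm1\}$ and $r\in\{1,\ldots,d\}$. The payoffs are
\[\rho(o,j)=-1,\qquad\rho\big((l,\varepsilon),j\big)=\tfrac14\big(\varepsilon h+\kappa\langle\Pi_l,t\rangle+\eta A_{rl}\big).\]
Let $\alpha=2/M$. Action $o$ returns a uniform index in $\{1,2,3\}$ and a random sign, whose mean is respectively the first coordinate of $t$, its second coordinate, or $\alpha h$. The other actions return a blank signal. So the Dirac mass $u$ at $o$ is revealing, and a flag amounts to the means of $t$ and $h$, which we also denote by $(t,h)$. Two flags satisfy
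\[18\,\|f-f'\|^2=\|t-t'\|^2+\alpha^2|h-h'|^2.\]

Given a mixed action $x$, let $\chi=1-x(o)$. Conditionally on not playing $o$, let $z$ be the law of $l$ and $\bar\varepsilon$ the mean of $\varepsilon$ (they are arbitrary if $\chi=0$). Then
\[W(x,(t,h))=-x(o)+\tfrac\chi4\big(\bar\varepsilon h+\kappa\langle\Pi z,t\rangle-\|Az\|_\infty\big).\]
For each $c\in\{1,\ldots,k\}$, choose $z_c\in\Delta_d$ with $Az_c=0$ and $\Pi z_c=v(c)$. Let $X$ consist of the $2k$ mixed actions that draw $l$ from some $z_c$ and use a fixed sign $\varepsilon$. By (\ref{penalty}), $X$ is sufficient and
\[V(t,h)=\tfrac14\Big(|h|+\kappa\max_{1\leq c\leq k}\langle v(c),t\rangle\Big)\geq-\tfrac12.\]
This function is Lipschitz in $f$ with constant $3/(2\alpha)\leq M$. A best response to the flag $(v(c),\varepsilon)$ must have $\chi=1$, $\bar\varepsilon=\varepsilon$ and $w(z)=v(c)$, so no sufficient set is smaller than $X$.

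\medskip

\textsl{Step 2: Nature's strategies.} Fix $\gamma\in(0,1/2]$, and divide the first $kn_0$ stages into $k$ phases of length $n_0=\lfloor n/k\rfloor$. For $0\leq T\leq k$, the strategy $\tau_T$ draws $r$, $\eta$ and signs $\zeta_1,\ldots,\zeta_k$ once and for all, uniformly and independently. At each stage $m$, it draws the three signs $(t_m,h_m)$ independently with means
\[(\hat t_m,\hat h_m)=\begin{cases}\big(v(b+0.49),\ \gamma\zeta_b\big)&\text{if $m$ is in a phase }b\leq T,\\ (0,0)&\text{otherwise.}\end{cases}\]

Fix any strategy of the forecaster. Let $O$ be the number of times he plays $o$, and put
\[\Sigma=\sum_{x\neq u}\Reg(N_n(x))^+,\qquad\Sigma^*=\max_T\E_{\tau_T}\Sigma.\]
To each type $x$ attach weights $\lambda_x(c,\varepsilon)\geq0$ of total mass $\chi$, with $\sum\lambda_x(c,\varepsilon)\varepsilon=\chi\bar\varepsilon$ and $\sum\lambda_x(c,\varepsilon)v(c)=\chi w(z)$. A \textsl{rule} is a map $(c,\varepsilon)\mapsto(c',\varepsilon')$ from $\{1,\ldots,k\}\times\{\pm1\}$ to itself, which may depend on $\zeta$. We claim that, for every rule and under every $\tau_T$,
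\begin{equation}\label{rule}
8\,\E\Sigma\geq\E\sum_{m:\,x_m\neq u}\Big[2x_m(o)+\sum_{c,\varepsilon}\lambda_{x_m}(c,\varepsilon)\Big((\varepsilon'-\varepsilon)\hat h_m+\kappa\langle v(c')-v(c),\hat t_m\rangle\Big)\Big].
\end{equation}

To see this, write $\Reg(N_n(x))=G_x-\eta H_x$, where $H_x$ is the sum of $A_{rl_m}/4$ over the $m\in N_n(x)$ with $i_m=(l_m,\varepsilon_m)\neq o$. The pair $(r,\eta)$ is independent of the types, the actions, $\zeta$ and the $(t_m,h_m)$. The average of $\Reg(N_n(x))^+$ over $\eta$ is therefore at least
\[\tfrac12\big(G_x+|H_x|\big)\geq\tfrac12\big(G_x+\mathrm{sgn}((Az)_r)H_x\big).\]
In $G_x$, bound $V$ from below by the affine function
\[(t,h)\mapsto-\tfrac12x(o)+\tfrac14\sum_{c,\varepsilon}\lambda_x(c,\varepsilon)\big(\varepsilon'h+\kappa\langle v(c'),t\rangle\big).\]
After summing over $x\neq u$, the lower bound is a sum over stages. Take the expectation of its $m$-th term given $\zeta$ and $x_m=x$. The signs $(t_m,h_m)$ are replaced by their means, and $\mathrm{sgn}((Az)_r)H_x$ contributes $\chi\|Az\|_1/(4d)$. By (\ref{penalty}), the payoff subtracted in $G_x$ has expectation at most
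\[-x(o)+\tfrac14\sum_{c,\varepsilon}\lambda_x(c,\varepsilon)\big(\varepsilon\hat h_m+\kappa\langle v(c),\hat t_m\rangle\big)+\frac{\chi\|Az\|_1}{4d}.\]
This proves (\ref{rule}). Note that $\lambda_u=0$, so the terms in $\lambda$ may be summed over all stages.

\medskip

\textsl{Step 3: each phase needs its own types.} Let $n_{c,b}$ be the expectation under $\tau_k$ of $\sum_m\sum_\varepsilon\lambda_{x_m}(c,\varepsilon)$, where $m$ ranges over phase $b$. It has the same value under every $\tau_T$ with $T\geq b$. Put
\[n_{\mathrm{early}}=\sum_{b<c}n_{c,b},\qquad n_{\mathrm{late}}=\sum_{b>c}n_{c,b},\qquad\kappa'=2\kappa\sin(\omega/2).\]
For $1\leq c<k$ and $1\leq b\leq k$,
\[\kappa\,\langle v(c+1)-v(c),\,v(b+0.49)\rangle=\kappa'\sin\big((b-c-0.01)\omega\big),\]
and the last angle lies in $(-\pi/2,\pi/2)$.

For a given $c\geq2$, apply (\ref{rule}) under $\tau_{c-1}$ to the rule that replaces $c$ by $c-1$ and changes nothing else. This gives $8\Sigma^*\geq\kappa'\sin(0.01\omega)\sum_{b<c}n_{c,b}$, and thus
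\[\kappa'\sin(0.01\omega)\,n_{\mathrm{early}}\leq8k\Sigma^*.\]
Next apply (\ref{rule}) under $\tau_k$ to the rule that replaces every $c<k$ by $c+1$:
\[8\Sigma^*\geq\kappa'\big(\sin(0.99\omega)\,n_{\mathrm{late}}-\sin(0.01\omega)\,kn_0-n_{\mathrm{early}}\big).\]
We have $\sin(0.01\omega)/\sin(0.99\omega)\leq\pi/198\leq1/60$. So there is $K>0$, depending only on the game, such that
\begin{equation}\label{misplaced}
n_{\mathrm{early}}+n_{\mathrm{late}}\leq kn_0/60+K\Sigma^*.
\end{equation}

\medskip

\textsl{Step 4: the signs cannot be guessed.} We work under $\tau_k$. Let $O_b$ count the plays of $o$ in phase $b$, and condition on the signs other than $\zeta_b$. Flipping $\zeta_b$ affects the law of the signal only at these plays, and each of them contributes a Kullback--Leibler divergence
\[\frac{\alpha\gamma}3\ln\frac{1+\alpha\gamma}{1-\alpha\gamma}\leq(\alpha\gamma)^2.\]
The quantity $\chi_m\bar\varepsilon_m\in[-1,1]$ is a function of $x_m$. The chain rule, Pinsker's inequality and Jensen's inequality therefore give
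\[\E[\zeta_b\chi_m\bar\varepsilon_m]\leq\alpha\gamma\sqrt{\E O_b/2}.\]
Apply (\ref{rule}) to the rule $(c,\varepsilon)\mapsto(c,\zeta_c)$. At a stage $m$ of phase $b$, the sum over $(c,\varepsilon)$ is at least
\[\gamma\Big(1-x_m(o)-2\sum_{c\neq b}\sum_\varepsilon\lambda_{x_m}(c,\varepsilon)-\zeta_b\chi_m\bar\varepsilon_m\Big).\]
Summing, and using (\ref{misplaced}) and the Cauchy--Schwarz inequality, we obtain
\[8\Sigma^*\geq\gamma\Big(kn_0-\E O-\frac{kn_0}{30}-2K\Sigma^*-kn_0\,\alpha\gamma\sqrt{\frac{\E O}{2k}}\Big).\]
Suppose that $n\geq k$, $\gamma\leq1/K$ and $kM^2/(8\gamma^2)\leq kn_0/5$. If $\E O\leq kM^2/(8\gamma^2)$, the last inequality yields $10\Sigma^*\geq\gamma kn_0/4\geq\gamma n/8$. Hence
\begin{equation}\label{dichotomy}
\E_{\tau_k}O>\frac{kM^2}{8\gamma^2}\qquad\text{or}\qquad\Sigma^*\geq\frac{\gamma n}{80}.
\end{equation}

\medskip

\textsl{Step 5: proof of a).} Take $\gamma=(k^{2-1/p}M^2/n)^{1/3}$, which meets all the conditions above for large $n$. Since $V\geq-1/2$, we have $\Reg(N_n(u))\geq|N_n(u)|/2$. If all types lie in $X\cup\{u\}$, then
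\[n\|R_n\|_p\geq O/2\qquad\text{and}\qquad n\|R_n\|_p\geq(2k)^{1/p-1}\Sigma.\]
For arbitrary types, $n\|R_n\|_1\geq\Sigma$, and (\ref{rule}) with the identity rule shows that $n\E\|R_n\|_1\geq\E O/4$. In both cases, (\ref{dichotomy}) provides some $\tau_T$ under which
\[\E\|R_n\|_p\geq\min\Big\{\frac{kM^2}{32\,n\gamma^2},\ \frac{(2k)^{1/p-1}\gamma}{80}\Big\}\geq\frac{k^{1/p-1}\gamma}{120}=\frac1{120}\left(\frac{k^{2/p-1}M^2}n\right)^{1/3}.\]

\medskip

\textsl{Step 6: proof of b).} For $k=1$ the types are the three pure actions, which we write $o$, $+1$ and $-1$. Let $\gamma=(M^2\ln(1/\delta)/n)^{1/3}$. For $\zeta=\pm1$, let $\PP_\zeta$ be the law of the play under $\tau_1$ given $\zeta_1=\zeta$. Suppose that $\|R_n\|_\infty\leq\gamma/16$ with probability at least $1-\delta$ under both laws. On this event, $O\leq n\gamma/8$ and
\[\tfrac12\sum_{m\in N_n(-\zeta)}\zeta h_m\leq\Reg(N_n(-\zeta))\leq n\gamma/16.\]
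By Chebyshev's inequality for martingales, the sum is at least $\gamma|N_n(-\zeta)|-\sqrt{n/\delta}$ with $\PP_\zeta$-probability at least $1-\delta$. For large $n$, the two bounds force $|N_n(-\zeta)|\leq n/4$. The disjoint events
\[E_\zeta=\{O\leq n\gamma/8,\ |N_n(\zeta)|>n/2\}\]
therefore satisfy $\PP_\zeta(E_\zeta)\geq1-2\delta$.

Stop the forecaster's observations as soon as he chooses $o$ more than $n\gamma/8$ times, before he receives the signal. The stopped observations determine $E_1$ and $E_{-1}$, and the divergence between their two laws is at most $\mathrm{KL}=(n\gamma/8)(\alpha\gamma)^2=\frac12\ln(1/\delta)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LSz} gives
\[4\delta\geq\PP_1(E_1^c)+\PP_{-1}(E_1)\geq\tfrac12e^{-\mathrm{KL}}=\tfrac12\sqrt\delta,\]
which contradicts $\delta<1/64$. $\hfill\Box$

\bigskip

Let $\mathfrak R_n(p,L,M)$ be the supremum of $\inf_\sigma\sup_\tau\E_{\sigma,\tau}\|R_n\|_p$ over all finite games, sufficient sets $X$ with $|X|\leq L$, and revealing $u$ for which $V$ is $M$-Lipschitz. Here $\sigma$ ranges over the strategies with types in $X\cup\{u\}$.

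\begin{corollary}\label{minimax}
There are universal constants $c,C>0$ such that, for all $L,M\geq2$, all $p\in[1,\infty]$ and all $n$ large enough in terms of $L$ and $M$,
\[c\left(\frac{M^2L^{(2/p-1)^+}}n\right)^{1/3}\leq\mathfrak R_n(p,L,M)\leq C\left(\frac{M^2L^{(2/p-1)^+}}n\right)^{1/3}.\]
\end{corollary}
\textbf{Proof.} The upper bound is in Remark \ref{tuning}. For $p\leq2$, use Theorem \ref{lower} a) with $k=\lfloor L/2\rfloor$. For $p>2$, use it with $k=1$: there are then three types, so $\|R_n\|_p\geq\|R_n\|_2/\sqrt3$. $\hfill\Box$

\section{Concluding remarks}

\subsection{The compact case}

The number of outcomes does not appear in the regret bounds. Suppose that Nature chooses a pair (payoff vector, flag) in a compact convex set, that $V$ is $M$-Lipschitz and that a finite sufficient set exists. The last two conditions hold when Nature's set is a polytope, which is the assumption of \cite[Section 3.2]{Per}. Take as forecasts the points $g$ of the relative interior of $\F$, and as $\theta$ a subgradient at $g$ of the convex function $W(x,\cdot)$, parallel to $\F$, where $x\in X$ is a best response to $g$. Inequality (\ref{eqtangent}) then holds, and the argument of Lemma \ref{tangent} again gives $\|\theta\|\leq M$. The proofs of Theorem \ref{outcome} and Theorem \ref{main} a) are unchanged.

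\subsection{Scope of the optimality}

In the games of Theorem \ref{lower} with $M=2$, the least number of best-response areas is exponential in the number of actions and outcomes. Internal and external regrets are nevertheless $O(n^{-1/3})$ with a universal constant, whereas the constant for swap regret is exponential for every strategy.

As in \cite{Per}, optimality refers to the worst game of a class. Particular games allow faster rates \cite{FR,Lat}, which $\sigma_a$ does not seek. Moreover, the upper bounds hold for every $n$, but the lower bounds require $n$ to be large. We have not determined $\mathfrak R_n(p,L,M)$ for $p<2$ when $L$ is large compared with $n$.

\appendix

\section{Proofs of technical results}

\subsection{Proof of Lemma \ref{conc}}\label{appconc}

Let $\lambda=\frac13\sqrt{\ell/(nq)}$, so that $\lambda\|\xi_m\|\leq1$, and let $\Phi(z)=\cosh(\lambda\|z\|)$. This function is smooth. Since $\sinh t\leq t\cosh t$ for $t\geq0$, its gradient is $c(z)z$ with $0\leq c(z)\leq\lambda^2\Phi(z)$. The eigenvalues of its Hessian are $\lambda^2\Phi(z)$ and $c(z)$. If $\lambda\|\xi\|\leq1$, then $\Phi(z+t\xi)\leq e^t\Phi(z)$ for $t\in[0,1]$. As $\int_0^1(1-t)e^t\,dt\leq1$, Taylor's formula gives
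\[\Phi(z+\xi)\leq\Phi(z)+c(z)\langle z,\xi\rangle+\lambda^2\|\xi\|^2\Phi(z).\]
Hence $\E_m\Phi(Z_m)\leq(1+9q\lambda^2)\Phi(Z_{m-1})$, and $\E\Phi(Z_n)\leq e^{9nq\lambda^2}=e^\ell$. If $\|Z_n\|>6\sqrt{nq\ell}$, then $\Phi(Z_n)\geq e^{2\ell}/2$. Markov's inequality concludes. $\hfill\Box$

\subsection{Proof of Lemma \ref{ellipsoid}}\label{appell}

We use the central-cut ellipsoid method \cite[Theorem 3.2.1]{GLS} in the following form. Given a dimension $d$ and a rational $\varepsilon>0$, it queries rational points of $\R^d$, whose number and lengths are polynomial in $d$ and in the length of $\varepsilon$. If each query is answered by a rational closed half-space whose boundary contains it, then the part of the unit ball lying in all these half-spaces has volume at most $\varepsilon$. The method runs in oracle-polynomial time.

The case $J=1$ is trivial. Otherwise, identify the affine hull of $\Delta(\J)$ with $\R^{J-1}$ through the first $J-1$ coordinates. The simplex then lies in the unit ball and has volume $1/(J-1)!$. Put $\lambda=1/(2B+1)$ and $\varepsilon=\frac12\lambda^{J-1}/(J-1)!$, and answer a query $y$ as follows.
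\begin{itemize}
\item[i)] If $y_j\leq0$ for some $j$, return $\{y';\ y'_j\geq y_j\}$, which contains the simplex.
\item[ii)] If $y$ is a forecast and $\phi(y)=0$, stop and output the Dirac mass at $y$.
\item[iii)] Otherwise record $y$ and return $\{y';\ \langle\phi(y),y'\rangle\geq0\}$. This is a half-space with $y$ on its boundary, because $\langle\phi(y),y\rangle=0$ and $\phi(y)\neq0$.
\end{itemize}
Suppose that case ii) never occurs and that no law on the recorded points has the required property. By the minimax theorem, some $y^*\in\Delta(\J)$ satisfies $\langle\phi(y),y^*\rangle>1/2$ for every recorded $y$ (any $y^*$ will do if none was recorded). Since $(1-\lambda)/2=\lambda B$, the set $(1-\lambda)y^*+\lambda\Delta(\J)$ lies in all the returned half-spaces. Its volume is $2\varepsilon$, a contradiction. So a suitable law on the recorded points exists, and linear programming finds one. $\hfill\Box$

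\end{document}
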